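\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\fn}{\mathfrak n}
\newcommand{\rsc}{\rho_{\mathrm{sc}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{center}
{\Large\bf Hard walls and entropic repulsion\\[2pt] for log-determinants of Wigner matrices}\\[10pt]
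Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
{\bf Abstract:} For real symmetric Wigner matrices with subexponential entries, we show that the centered log-determinant, or the centered eigenvalue counting function, is nonpositive on a whole bulk interval with probability $\exp(-(c+o(1))\log^2N)$. The constant $c$ is a capacity, and in general it depends on the fourth cumulant of the entries. We find the limit of the conditioned fields, divided by $\log N$, in all negative Sobolev spaces on the bulk. We also show that the longest run of bulk eigenvalues lying to the right of their classical locations has length $N^{1/2+o(1)}$.
\end{quote}

\section{Introduction}

Let $H$ be an $N\times N$ real symmetric Wigner matrix with entry variances $(1+\delta_{ab})/N$. Its eigenvalues $\lambda_1\le\dots\le\lambda_N$ follow the semicircle density $\rsc(x)=\frac1{2\pi}\sqrt{(4-x^2)_+}$. Smooth linear statistics have Gaussian fluctuations of order one, with a variance that involves the fourth cumulant $s_4$ of the entries \cite{LP09}. The two basic singular statistics are
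\[
L(E)=\log|\det(H-E)|-N\int\log|E-x|\,\rsc(x)\,dx,\qquad
\fn(E)=\#\{j:\lambda_j\le E\}-N\int_{-\infty}^E\rsc .
\]
For the GUE, the centered log-determinant converges to a log-correlated Gaussian field \cite{FKS16}. Cipolloni and Lopatto \cite{CL26} treated both statistics for Wigner matrices with smooth entries. After subtracting the mean, they obtained convergence in $H^{-s}(I)$ for all $s>0$ and all intervals $I\Subset(-2,2)$, and they computed the two covariance kernels.

The limiting fields do not have a sign on any interval. For finite $N$, however, it can happen that $L\le0$ throughout $I$, or that $\fn\le0$ throughout $I$. The second event essentially says that every eigenvalue in $I$ lies to the right of its classical location. We ask how unlikely these events are, and what the spectrum looks like when they occur.

This is a question about the lower tail of the maximum, whose typical size is the subject of the Fyodorov--Hiary--Keating program \cite{FHK12}. The leading order of the maximum was found for the GUE in \cite{LP19,CFLW21}, and the second order for random Jacobi matrices in \cite{AZ25}. For real Wigner matrices, Bourgade, Lopatto and Zeitouni \cite{BLZ25} showed that the bulk maxima of $L$ and $\pi\fn$ are $(\sqrt2+o(1))\log N$ with probability tending to one. For the lattice Gaussian free field the corresponding hard wall problem is classical. The probability is governed by a capacity, and the conditioned field is pushed away from the wall \cite{BDZ95,BDG01}; see \cite{ER26} for recent refinements, and \cite{Dav06} for the largest square on which the planar field has one sign. We are not aware of earlier asymptotics for the bulk probabilities above, even for the GOE. A wall that confines the eigenvalues themselves is a different problem, with speed $N^2$ \cite{DM06}.

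We answer the question to leading order for real symmetric Wigner matrices with subexponential entries, with no smoothness assumption. For $u<\sqrt2$, each of the fields $L$ and $\pi\fn$ stays below $u\log N$ on $I$ with probability
\[
\exp\Big(-\frac{(\sqrt2-u)^2+o(1)}{2\cE(I)}\log^2N\Big),
\]
where $\cE(I)$ is the minimal energy of a probability measure on $I$ for the corresponding covariance kernel. The conditioned field, divided by $\log N$, converges to a multiple of the equilibrium potential. These answers have the form found for the free field in \cite{BDG01}, but they are not universal. For the log-determinant there is even a phase transition: when $s_4>6$, the equilibrium measure of certain intervals has disconnected support. On mesoscopic intervals we find universal persistence exponents, and from them the analogue of the exponent $1/2$ of \cite{Dav06}.

The main difficulty is that the probabilities are smaller than every power of $N$, so estimates with additive polynomial errors are of no use. We use three tools. The first is a Gaussian integration by parts formula with relative error for the large scales of the field, obtained from the cumulant expansion as in \cite{LP09}. The second is the method of characteristics for Dyson Brownian motion \cite{HL19,Bou22}, which controls the small scales even when the initial matrix lies in a rare event. Characteristics were applied to maxima of characteristic polynomials in \cite{BLZ25,CL24}. The third is a four moment comparison \cite{TV11,EYY11} for the smoothed maximum of \cite{LLM20}, arranged so that its error is also relative. The only random matrix result that we quote is the local semicircle law with rigidity from \cite{EYY12}.

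\subsection*{Notations and conventions}
We abbreviate $\ell=\log N$. The classical locations $\gamma_j\in[-2,2]$ are defined by $N\int_{-2}^{\gamma_j}\rsc=j$. For a compact interval $J$ with Dirichlet eigenpairs $(e_k,\mu_k)$, we use the norm $\|f\|_{H^{-s}(J)}^2=\sum_k(1+\mu_k)^{-s}|\langle f,e_k\rangle|^2$.

An event holds \emph{with very high probability} (w.v.h.p.) if, for every $D$, its complement has probability at most $e^{-\ell^D}$ for large $N$. We write $X\prec Z$ if $|X|\le N^\kappa Z$ w.v.h.p.\ for every $\kappa>0$. An event is \emph{negligible} if, for every $A$, it has probability at most $e^{-A\ell^2}$ for large $N$. All estimates are meant for large $N$.

\section{Main Results}

We work with the following matrices, which include those of \cite{CL26} and also allow discrete entries such as random signs.

\begin{assumption}\label{a:H}
The matrix $H$ is real symmetric with independent upper-triangular entries. The variables $\sqrt NH_{ab}$ have one fixed law $\chi_{\rm od}$ for $a<b$ and one fixed law $\chi_{\rm d}$ for $a=b$. These laws are centered, with variances $1$ and $2$ respectively, and for some $\vartheta>0$,
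\begin{equation}\label{e:tail}
\Pbb(\sqrt N|H_{ab}|>x)\le\vartheta^{-1}\exp(-x^\vartheta),\qquad x\ge1 .
\end{equation}
\end{assumption}

We set $s_4=\E\chi_{\rm od}^4-3\ge-2$. To treat the two fields together, let
\[
Y(z)=\sum_j\log(z-\lambda_j)-N\int\log(z-x)\rsc(x)\,dx,\qquad\Im z\ge0,
\]
with arguments in $[0,\pi]$ and $\arg0=0$. On the real line $Y=L-i\pi\fn$. Throughout the paper,
\[
F=\Re(\omega Y),\qquad\omega\in\{1,i\},
\]
so that $F=L$ in the \emph{log case} $\omega=1$, and $F=\pi\fn$ in the \emph{counting case} $\omega=i$. We center by the semicircle law because $\E\log|\det(H-E)|$ can be $-\infty$ for discrete entries. We fix a compact interval $I\Subset(-2,2)$ of positive length.

\begin{definition}[Kernels and energy]
For $E=2\cos\alpha$ and $E'=2\cos\alpha'$ with $\alpha,\alpha'\in(0,\pi)$, let
\[
K(E,E')=\begin{cases}
-\log|E-E'|+\dfrac{s_4}8(2-E^2)(2-E'^2),&\omega=1,\\[8pt]
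\log\left|\dfrac{\sin\frac{\alpha+\alpha'}2}{\sin\frac{\alpha-\alpha'}2}\right|+\dfrac{s_4}2\sin2\alpha\,\sin2\alpha',&\omega=i .
\end{cases}
\]
The energy of a probability measure $\nu$ on $I$ is $\cE(\nu)=\iint K\,d\nu\,d\nu$, and $\cE(I)=\inf_\nu\cE(\nu)$.
\end{definition}

These are the kernels $K_{\rm log}$ and $\pi^2K_{\rm cnt}$ of \cite{CL26}. By Lemma~\ref{l:energy}, we have $0<\cE(I)<\infty$, and there is a unique minimizer $\nu_I$. The hard wall event is
\[
\Omega_N(u)=\Big\{\sup_{E\in I}F(E)\le u\log N\Big\}.
\]

\begin{theorem}\label{t:wall}
Let $H$ satisfy Assumption~\ref{a:H} and fix $u<\sqrt2$. In both the log case and the counting case,
\[
\lim_{N\to\infty}\frac{\log\Pbb(\Omega_N(u))}{\log^2N}=-\frac{(\sqrt2-u)^2}{2\,\cE(I)} .
\]
\end{theorem}

We prove this in Section~\ref{s:wall}. To describe the conditioned field, let $m(z)=\int(x-z)^{-1}\rsc(x)\,dx$ and $w(z)=-m(z)$, so that $z=w+w^{-1}$ and $w(2\cos\alpha+i0)=e^{-i\alpha}$. Set
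\begin{equation}\label{e:U}
v_k=\frac2k+\frac{s_4}2\mathbf 1_{k=2}\ge0,\quad
\varphi_k(2\cos\alpha)=\Re(\omega e^{-ik\alpha}),\quad
U(z)=\frac1{\cE(I)}\sum_{k\ge1}v_k\,w(z)^k\int\varphi_k\,d\nu_I .
\end{equation}
The coefficients are square summable, so $U$ has boundary values in $L^2_{\rm loc}(-2,2)$. There $\Re(\omega U)=\cE(I)^{-1}\int K(\cdot,E')\,\nu_I(dE')$ is the equilibrium potential.

\begin{theorem}\label{t:repulsion}
Let $H$ satisfy Assumption~\ref{a:H}. Fix $u<\sqrt2$, $s>0$, and a compact interval $J\Subset(-2,2)$. In both cases,
\[
\Big\|\frac{Y}{\log N}+(\sqrt2-u)\,U\Big\|_{H^{-s}(J)}\longrightarrow0
\]
in probability under $\Pbb(\,\cdot\mid\Omega_N(u))$.
\end{theorem}

The proof is in Section~\ref{s:repulsion}. A wall for either field thus determines the profile of both fields, inside and outside $I$. The next proposition, proved in Section~\ref{s:explicit}, evaluates the energy.

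\begin{proposition}\label{p:explicit}
In the log case with $s_4=0$, we have $\cE(I)=\log(4/|I|)$. For $I=[-b,b]$ and any $s_4\ge-2$, the following hold.
\begin{enumerate}
\item[(a)] In the log case, if $s_4b^2(8-3b^2)\le32$, then $\nu_I$ has support $I$, and
\[
\cE(I)=\log\frac2b+\frac{s_4(4-b^2)^2}{32+s_4b^4}.
\]
\item[(b)] In the log case, if $s_4b^2(8-3b^2)>32$, let $d\in(0,b^2)$ solve $s_4d(8-4b^2+d)=32$. Then $\nu_I$ has support $\{b^2-d\le E^2\le b^2\}$, the equilibrium potential equals $1$ there and exceeds $1$ on the rest of $I$, and
\[
\cE(I)=\frac12\log\frac4d+\frac14+\frac8{s_4d^2}.
\]
\item[(c)] In the counting case, $\cE(I)=\dfrac{\pi\,\mathbf K(\sqrt{1-b^2/4})}{2\,\mathbf K(b/2)}$, where $\mathbf K(k)=\int_0^{\pi/2}(1-k^2\sin^2x)^{-1/2}dx$.
\end{enumerate}
\end{proposition}

Case (b) occurs for some $b\in(0,2)$ exactly when $s_4>6$. The conditioned log-determinant then lies deeper in the middle of $I$ than the wall requires. On short intervals, by contrast, $s_4$ plays no role.

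\begin{theorem}\label{t:short}
Let $H$ satisfy Assumption~\ref{a:H}. In both cases the following hold.
\begin{enumerate}
\item[(a)] Fix $0<\theta<1$ and $u<\sqrt2\,\theta$. Uniformly over intervals $I_N\subset I$ of length $N^{\theta-1}$,
\[
\Pbb\Big(\sup_{I_N}F\le u\log N\Big)=N^{-\frac{(\sqrt2\theta-u)^2}{2(1-\theta)}+o(1)} .
\]
\item[(b)] Fix $|u|<\sqrt2$, and let $D_N$ be the supremum of the lengths of the subintervals of $I$ on which $F\le u\log N$. Then $\log(ND_N)/\log N\to\frac12+\frac u{2\sqrt2}$ in probability.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{c:runs}
Let $H$ satisfy Assumption~\ref{a:H}, and let $\cE(I)$ be the energy in the counting case. Then
\[
\Pbb(\lambda_j>\gamma_j\text{ for all }j\text{ with }\gamma_j\in I)=\exp\big(-(\cE(I)^{-1}+o(1))\log^2N\big).
\]
If $R_N$ is the largest number of consecutive indices $j$ with $\gamma_j\in I$ and $\lambda_j>\gamma_j$, then $\log R_N/\log N\to1/2$ in probability.
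\end{corollary}

Both statements are proved in Section~\ref{s:short}. For example, $\cE(I)^{-1}=2/\pi$ in Corollary~\ref{c:runs} when $I=[-\sqrt2,\sqrt2]$.

\section{Preliminary Results}

Section~\ref{s:rigidity} records the local law, Section~\ref{s:axis} relates the field on the real line to the field above it, and Section~\ref{s:comparison} inserts a small Gaussian component.

In the proofs, a \emph{Wigner matrix} is real symmetric with independent centered upper-triangular entries, of variances $(1+\delta_{ab})/N$, that satisfy \eqref{e:tail} with a uniform $\vartheta$. Their laws may depend on $N,a,b$. We fix a compact interval $J$ with $I\subset J\Subset(-2,2)$, and constants may depend on $J$ and $\vartheta$.

\subsection{Rigidity}\label{s:rigidity}

Write $\eta=\Im z$, $G(z)=(H-z)^{-1}$, $m_N=N^{-1}\Tr G$, and $\Delta=m_N-m=-Y'/N$. The following is \cite[Theorems 2.1 and 2.2]{EYY12}, applied to $(1+1/N)^{-1/2}H$. The exceptional probability there is $C\exp(-c\,\ell^{\,c\log\ell})$.

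\begin{theorem}\label{t:EYY}
A Wigner matrix satisfies $\|H\|\le3$ w.v.h.p., and
\[
\sup_{x\in\R}|\fn(x)|\prec1,\qquad|\lambda_j-\gamma_j|\prec N^{-2/3}\min(j,N+1-j)^{-1/3}.
\]
For each $\kappa>0$, we also have $\max_{a,b}|G_{ab}(z)-\delta_{ab}m(z)|\prec(N\eta)^{-1/2}$, simultaneously for $|\Re z|\le5$ and $N^{-1+\kappa}\le\eta\le10$.
\end{theorem}

We use three consequences, each simultaneously in $z$:
\begin{align}
|Y(z)|\prec\log(2+\eta^{-1}),\qquad|Y^{(k)}(z)|&\prec\eta^{-k}&&(\eta>0,\ k=1,2),\label{e:Y}\\
\max_{a,b}|G_{ab}(z)|&\prec1&&(\eta\ge N^{-1}),\label{e:G}\\
\max_a|G_{aa}(z)-m(z)|&\prec N^{-1/2}\eta^{-1}&&(\eta\ge N^{-1/2}).\label{e:Gaa}
\end{align}
The first follows from $Y(z)=\int\fn(x)(z-x)^{-1}dx$. For the second, the unit eigenvectors satisfy $|\mathbf u_j(a)|^2\le\eta\Im G_{aa}(\lambda_j+i\eta)$, hence $\|\mathbf u_j\|_\infty^2\prec N^{-1}$, while $\sum_j|\lambda_j-z|^{-1}\prec N$. The third is contained in the theorem for $|z|\le5$, and follows for $|z|>5$ from Cauchy's formula on the circle of radius $4$.

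We parametrize the upper half-plane by
\[
z(E,y)=2\cosh(y+i\alpha),\qquad E=2\cos\alpha,\quad y\ge0,
\]
so that $w=e^{-y-i\alpha}$. We write $Y(E,y)$ and $F(E,y)$ for the values at $z(E,y)$. For $E\in J$ and $y\le1$, we have $\eta\asymp y$ and $|z(E,y)-E|\le Cy$. Moreover,
\begin{equation}\label{e:CR}
\partial_yY=(z+2m)Y'=i\sqrt{4-E^2}\,\partial_EY,\qquad N(1+zm_N+m_N^2)=-\partial_yY+N\Delta^2 .
\end{equation}
Extending $Y$ and $w$ to the lower half-plane by conjugation, we have for nonreal $z,\zeta$
\begin{equation}\label{e:ww}
\int\frac{\rsc(x)\,dx}{(x-z)(x-\zeta)}=\frac{w(z)w(\zeta)}{1-w(z)w(\zeta)} .
\end{equation}

\subsection{Passing to the real axis}\label{s:axis}

The use of the Poisson kernel in part (b) follows \cite{BLZ25}.

\begin{lemma}\label{l:axis}
(a) If $E\in\R$ and $|E-z|\le A\eta$, then $F(E)\le F(z)+C_AN\eta\,(1+|m_N(z)|)$.

(b) Fix $\kappa>0$ and $u\in\R$. W.v.h.p., the following holds for all intervals $I'$ and all $z$ with $\operatorname{dist}(\Re z,\R\setminus I')\ge N^\kappa\eta>0$: if $\sup_{I'}F\le u\ell$, then $F(z)\le u\ell+1$.
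\end{lemma}

\begin{proof}
Let $\xi_j=(E-z)/(z-\lambda_j)$, so $|\xi_j|\le A$. Then
\[
\Re\big[\omega\big(\log(E-\lambda_j)-\log(z-\lambda_j)\big)\big]\le\Re(\omega\xi_j)+C_A|\xi_j|^2 .
\]
For $|\xi_j|\le1/2$ this is Taylor's formula, and otherwise the left side is at most $\pi+\log(1+A)$. Now $|\sum\xi_j|\le AN\eta|m_N|$ and $\sum|\xi_j|^2\le A^2N\eta\Im m_N$. The centering is $N$-Lipschitz, which gives (a).

By (a) at $z=E+i/N$ and \eqref{e:Y}, we have $\sup_\R F\le N^{\kappa/2}$ w.v.h.p. The function $F$ is the Poisson integral of its boundary values, and the Poisson kernel at $z$ gives mass at most $N^{-\kappa}$ to $\R\setminus I'$. This proves (b).
\end{proof}

\subsection{Comparison with relative error}\label{s:comparison}

From now on $t=N^{-\eps}$, where $0<\eps<1/200$ is fixed. Let $\mu_k=\E\chi_{\rm od}^k$, and define $p,q>0$ by $p-q=e^{3t/2}\mu_3$ and $pq=\mu_4-\mu_3^2\ge1$. Consider the law with mass $1/(p(p+q))$ at $p$, mass $1/(q(p+q))$ at $-q$, and the rest at $0$. Its first four moments are $0$, $1$, $e^{3t/2}\mu_3$ and $\mu_4+O(t)$. Let $H^0$ be the Wigner matrix with this off-diagonal law and Gaussian diagonal, and let
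\[
dH^s=N^{-1/2}\,dB_s-\tfrac12H^s\,ds,\qquad0\le s\le t,
\]
where $B$ is an independent symmetric Brownian matrix with $\E B_s(a,b)^2=(1+\delta_{ab})s$. Each $H^s$ is a Wigner matrix. The normalized off-diagonal entries of $H^t$ and $H$ have the same first three moments, and their fourth moments differ by $O(t)$.

\begin{lemma}\label{l:compare}
Let $S=\min_i\max_jX_{ij}$, where each index takes at most $N^2$ values and $X_{ij}=c_{ij}+\Re\int Y\,d\sigma_{ij}$. Here $c_{ij}\in\R$, and $\sigma_{ij}$ is a deterministic complex measure on $\{\eta\ge1/N\}$ of total variation at most $2$. Then
\[
\Pbb(S(H)\le0)\le(1+o(1))\,\Pbb(S(H^t)\le1)+2e^{-\ell^3},
\]
and the same holds with $H$ and $H^t$ exchanged.
\end{lemma}

\begin{proof}
Let $\widetilde S=-\ell^{-2}\log\sum_i\big(\sum_je^{\ell^2X_{ij}}\big)^{-1}$, so that $|\widetilde S-S|\le C/\ell$. Take a smooth $\chi:\R\to[0,1]$ that vanishes on $(-\infty,1/4]$ and equals $1$ on $[3/4,\infty)$. Then $\Phi=\exp(-\ell^3\chi(\widetilde S))$ satisfies
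\[
\mathbf 1_{S\le0}\le\Phi\le\mathbf 1_{S\le1}+e^{-\ell^3},\qquad e^{-\ell^3}\le\Phi\le1 .
\]
It suffices to show that $\E\Phi(H)/\E\Phi(H^t)\to1$.

Replace the entries one at a time. In a given step, let $Q$ be the matrix with the current entry set to zero, and let $P$ be the symmetric $0$--$1$ matrix marking its position. Write $\Phi(x)=\Phi(Q+xN^{-1/2}P)$ and fix a small $\kappa>0$. By \eqref{e:G} and the resolvent identity, there is an event of very high probability, depending only on $Q$, on which all resolvent entries of $Q+xN^{-1/2}P$ are at most $N^\kappa$ for $|x|\le N^\kappa$ and $\eta\ge1/N$.

We have $\partial_x^kY=(-1)^{k-1}(k-1)!\,N^{-k/2}\Tr(GP)^k$. The absolute values of the $k$th partial derivatives of $\widetilde S$ in the variables $X_{ij}$ sum to at most $C_k\ell^{2k}$. Therefore, on this event,
\[
|\Phi^{(k)}(x)|\le N^{-k/2+C\kappa}\,\Phi(x),\qquad1\le k\le5,\quad|x|\le N^\kappa .
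\]
In particular $\Phi(x)\asymp\Phi(0)$. Taylor expansion at $0$ shows that the step multiplies $\E\Phi$ by $1+O(N^{C\kappa}(tN^{-2}+N^{-5/2}))$ for an off-diagonal entry, and by $1+O(N^{C\kappa-3/2})$ for a diagonal entry. The exceptional events, including $|x|>N^\kappa$, are absorbed in these errors because $\Phi\ge e^{-\ell^3}$. The product of all factors tends to $1$ once $C\kappa<\eps$.
\end{proof}

\section{Energy Calculations}

We first study the variational problem in general, and then solve it in the cases of Proposition~\ref{p:explicit}.

\subsection{The equilibrium measure}

For $y>0$ define the continuous kernel
\begin{align}
K^y(E,E')&=\sum_{k\ge1}v_ke^{-2ky}\varphi_k(E)\varphi_k(E')\label{e:Ky}\\
&=-\log|1-e^{-2y+i(\alpha-\alpha')}|-\omega^2\log|1-e^{-2y+i(\alpha+\alpha')}|+\frac{s_4}2e^{-4y}\varphi_2(E)\varphi_2(E'),\notag
\end{align}
and let $\cE_y(I)$ be its minimal energy on $I$. At $y=0$ the second line equals $K$.

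\begin{lemma}\label{l:energy}
We have $\cE(\nu)=\sum_kv_k(\int\varphi_k\,d\nu)^2$. There is a unique minimizer $\nu_I$, and $0<\cE(I)<\infty$. The number $\cE(I)$ is continuous in the endpoints of $I$, and $\cE_y(I)\to\cE(I)$ as $y\to0$. Finally, $\nu_I$ is a weak limit of probability measures with smooth densities, compactly supported in the interior of $I$, whose energies tend to $\cE(I)$.
\end{lemma}

\begin{proof}
Since $|1-re^{ix}|^2\ge r|1-e^{ix}|^2$, we have $-C\le K^y\le K+C$ on $I\times I$ for $y\le1$. Letting $y\to0$ in \eqref{e:Ky} gives the series for $\cE(\nu)$. The energy is thus an increasing limit of continuous convex functionals on a compact set. Hence a minimizer exists, and $\cE_y(I)\to\cE(I)$. The uniform measure has finite energy.

Suppose that a signed measure on $I$ annihilates $\varphi_k$ for all $k\ge3$. In the variable $\alpha$, its even extension (if $\omega=1$) or its odd extension (if $\omega=i$) is a trigonometric polynomial. This polynomial vanishes near $0$, so the measure is zero. It follows that $\cE(I)>0$ and, by the parallelogram law, that the minimizer is unique.

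The kernel $K$ is $-\log|E-E'|$ plus a smooth function. An affine map close to the identity therefore changes all finite energies by a uniformly small amount, which gives continuity in $I$. To approximate $\nu_I$, contract it slightly and then mollify it. Mollification does not increase the logarithmic part of the energy, since that part is convex and translation invariant.
\end{proof}

\subsection{Proof of Proposition~\ref{p:explicit}}\label{s:explicit}

The first claim holds because an interval has logarithmic capacity $|I|/4$. Now let $I=[-b,b]$ and $a_k=\int T_k(E/b)\,d\nu$, where $T_k$ is the Chebyshev polynomial. In the log case,
\[
\cE(\nu)=\log\frac2b+\sum_{k\ge1}\frac2ka_k^2+\frac{s_4}{32}(4-b^2-b^2a_2)^2 .
\]
Since $32+s_4b^4>0$, the minimum over all real sequences is attained at $a_2=s_4b^2(4-b^2)/(32+s_4b^4)$ and $a_k=0$ for $k\ne2$. Its value is the one in (a). These coefficients belong to the density $(1+2a_2T_2(E/b))/(\pi\sqrt{b^2-E^2})$, which is nonnegative exactly when $|a_2|\le1/2$. The inequality $a_2\ge-1/2$ reads $s_4b^2(8-b^2)\ge-32$ and always holds. The inequality $a_2\le1/2$ is the hypothesis of (a).

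For (b), define $\xi$ by $E^2=b^2-d/2+d\xi/2$. Let $\nu$ be the even measure under which $\xi$ has density $(1+\xi)/(\pi\sqrt{1-\xi^2})$ on $[-1,1]$. Then $\int(2-E^2)\,d\nu=8/(s_4d)$, and
\[
-2\int\log|E-E'|\,\nu(dE')=\log\frac4d+\begin{cases}\xi,&|\xi|\le1,\\-r-e^{-r},&\xi=-\cosh r,\ r>0.\end{cases}
\]
Hence $\int K(E,E')\,\nu(dE')$ equals the value stated in (b) on the support of $\nu$, and exceeds it by $(\sinh r-r)/2$ elsewhere in $I$. By convexity, $\nu=\nu_I$.

For (c), uniqueness shows that $\nu_I$ is even, and the $s_4$ term vanishes on even measures. We may thus take $s_4=0$. With $\zeta=\sqrt{(2-E)/(2+E)}$, the kernel is $\log|(\zeta+\zeta')/(\zeta-\zeta')|$. This is the Green function of $\mathcal O=\mathbb C\setminus\{x\in\R:|x|\ge2\}$. The minimal Green energy is $\log R$, where $\mathcal O\setminus I$ is conformally equivalent to $\{1<|z|<R\}$ \cite{ST97}. Put $k=b/2$ and $k'=\sqrt{1-k^2}$. The integral $\int_0^{z/b}((1-x^2)(1-k^2x^2))^{-1/2}dx$ maps the upper half-plane onto a rectangle of width $2\mathbf K(k)$ and height $\mathbf K(k')$, with $I$ as its base. By reflection, $\mathcal O\setminus I$ is a cylinder of circumference $4\mathbf K(k)$ and height $\mathbf K(k')$. Thus $\log R=2\pi\mathbf K(k')/(4\mathbf K(k))$. \qed

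\section{The Coarse Field}

In this section $H$ is a Wigner matrix whose off-diagonal entries have a common law, possibly depending on $N$. The coefficients $v_k$ are formed with its fourth cumulant $s_4$. For a complex measure $\sigma$ on the upper half-plane, set
\[
X_\sigma=\Re\int Y\,d\sigma,\qquad\widehat\sigma(k)=\Re\int w^k\,d\sigma,\qquad
V(X_\sigma,X_{\sigma'})=\sum_{k\ge1}v_k\,\widehat\sigma(k)\,\widehat{\sigma'}(k).
\]
We write $V(X)=V(X,X)$, and $\|X_\sigma\|$ for the total variation of $\sigma$. Note that $V(F(E,y),F(E',y))=K^y(E,E')$. We call $X_\sigma$ \emph{coarse} if $\|X_\sigma\|\le\ell^2$ and $\sigma$ is supported on $\{z(E,y):E\in J,\ y\ge N^{-1/100}\}$.

\subsection{Integration by parts}

\begin{proposition}\label{p:stein}
Let $X_1,X_2$ be coarse, and let $\phi:\R^2\to\R$ satisfy $\|\phi\|_{C^4}\le\ell^{10}$. Put $\Phi=\exp\phi(X_1,X_2)$ and $\Phi_j=\partial_j\phi(X_1,X_2)\,\Phi$. Then, with $C$ depending only on $J$ and $\vartheta$,
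\[
\Big|\E X_1\Phi-\sum_{j=1}^2V(X_1,X_j)\,\E\Phi_j\Big|\le C\|X_1\|\,\E\Phi .
\]
\end{proposition}

\begin{proof}
Write $X_j=X_{\sigma_j}=\int Y\,d\widetilde\sigma_j$, where $\widetilde\sigma_j$ is the average of $\sigma_j$ and its conjugate reflection. Then $\int w^k\,d\widetilde\sigma_j=\widehat\sigma_j(k)$. Fix $z=z(E,y)$ with $E\in J$ and $y\ge N^{-1/100}$, and let $G=G(z)$ and $w=w(z)$. Call a quantity \emph{small} if it is $O(e^{-y})\E\Phi$. All resolvents below have norm at most $CN^{1/100}$, and $\|G\|\le CN^{1/100}e^{-y}$. Because $|\phi|\le\ell^{10}$, the complement of an event of very high probability makes a small contribution to each expectation.

We expand $\E[\Tr(HG)\Phi]=\sum_{a,b}\E[H_{ab}G_{ab}\Phi]$. For a centered variable $x$ with cumulants $\kappa_r$ and bounded moments, Taylor's formula gives
\[
\Big|\E xf(x)-\sum_{r=1}^n\frac{\kappa_{r+1}}{r!}\E f^{(r)}(x)\Big|\le C\,\E\Big[(1+|x|^{n+2})\sup_{|x'|\le|x|}|f^{(n+1)}(x')|\Big].
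\]
Apply this to $x=\sqrt NH_{ab}$, with $n=3$ for $a\ne b$ and $n=1$ for $a=b$. Changing $x$ by at most $2N^{1/4}$ changes $\Phi$ by a bounded factor. The remainders therefore sum to $O(N^{-1/2+5/100}\ell^Ce^{-y})\E\Phi$, which is small.

Let $\partial$ denote differentiation in $H_{ab}=H_{ba}$. Then
\[
(1+\delta_{ab})\,\partial G_{ab}=-G_{aa}G_{bb}-G_{ab}^2,\qquad(1+\delta_{ab})\,\partial Y(\zeta)=2G_{ab}(\zeta).
\]
The terms with $r=1$ sum to
\[
-\E[(Nm_N^2+m_N')\Phi]+\sum_j\E\Big[\Phi_j\int\frac2N\Tr G(z)G(\zeta)\,\widetilde\sigma_j(d\zeta)\Big].
\]
Since $\sup|\fn|\prec1$, we may replace the normalized trace by \eqref{e:ww} with a small error. The term with $m_N'$ is small by \eqref{e:Y} and $m'=w^2/(1-w^2)$.

The terms with $r=2$ carry a factor $N^{-3/2}$. They are integrals of products $A_{aa}B_{ab}D_{bb}$ or $A_{ab}B_{ab}D_{ab}$, where $A,B,D$ are resolvents and one of them is $G$. Their coefficients are $O(\ell^C\Phi)$ and do not depend on $a,b$. The sum of either product over $a\ne b$ is at most $2N\|A\|\|B\|\|D\|$ in absolute value, so these terms are small.

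The terms with $r=3$ are $\frac{s_4}{6N^2}\sum_{a\ne b}\E\,\partial^3(G_{ab}\Phi)$. A product that contains an off-diagonal resolvent entry contains at least two, and it is small by the Cauchy--Schwarz inequality. The remaining products come from $(\partial^3G_{ab})\Phi$ and $3(\partial G_{ab})\partial^2\Phi$, and they are
\[
-6G_{aa}^2G_{bb}^2\Phi+6G_{aa}G_{bb}\sum_j\Phi_j\int G_{aa}(\zeta)G_{bb}(\zeta)\,\widetilde\sigma_j(d\zeta).
\]
By \eqref{e:Gaa}, they contribute $s_4w^2\sum_j\widehat\sigma_j(2)\,\E\Phi_j$ and a small term.

Now use $\Tr HG=N(1+zm_N)$, \eqref{e:CR}, the bound $N\Delta^2\prec N^{-1}\eta^{-2}$, and $kv_k=2+s_4\mathbf 1_{k=2}$. We obtain
\[
-\partial_y\,\E[Y(E,y)\Phi]=\sum_j\E\Phi_j\sum_kkv_kw^k\widehat\sigma_j(k)+O(e^{-y})\E\Phi .
\]
Integrate from $y$ to infinity, where $Y$ vanishes. Then integrate against $\sigma_1$ and take real parts.
\end{proof}

\subsection{Upper and lower tail bounds}

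\begin{lemma}\label{l:tail}
Let $X_1,X_2$ be coarse with $V(X_1,X_2)=0$, and let $W=\exp\psi(X_2)$ with $\|\psi\|_{C^4}\le\ell^4$. For $0\le x,q\le\ell^3$,
\[
\E\big[W\mathbf 1_{|X_1|\ge x}\big]\le2\exp\Big(-qx+Cq\|X_1\|+\frac{q^2}2V(X_1)\Big)\E W .
\]
\end{lemma}

\begin{proof}
Let $g$ be a smooth odd function with bounded derivatives, such that $g(r)=r$ for $|r|\le\ell^3$, $0\le g'\le1$, and $|g|\le2\ell^3$. Set $Z(q)=\E[W\cosh(qg(X_1))]$. Apply Proposition~\ref{p:stein} with $\phi=\pm qg(x_1)+\psi(x_2)$ and subtract. This gives
\[
Z'(q)\le\E[WX_1\sinh(qg(X_1))]\le\big(qV(X_1)+C\|X_1\|\big)Z(q).
\]
Integrate in $q$ and apply Markov's inequality.
\end{proof}

We record two cases with $W=1$. If $X$ is coarse, $\|X\|=O(1)$, and $V(X)\le v$ for a fixed $v>0$, then for fixed $x>0$,
\begin{equation}\label{e:gauss}
\Pbb(|X|\ge x\ell)\le\exp\Big(-\frac{x^2\ell^2}{2v}+O(\ell)\Big).
\end{equation}
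Next, let $t/2\le y\le t$, so that $|K^y|\le C\eps\ell$. Given $\delta,D>0$, for small enough $\eps$ we have
\begin{equation}\label{e:supcoarse}
\Pbb\Big(\sup_{E\in J}|F(E,y)|>\delta\ell\Big)\le N^{-D}.
\end{equation}
Indeed, take $q$ to be a large constant and use a union bound over a grid of mesh $1/N$. By \eqref{e:Y}, the field varies by $o(1)$ between grid points w.v.h.p.

\begin{lemma}\label{l:coarsewall}
Fix $x,\delta>0$ and take $\eps$ small enough. For $t/2\le y\le t$, the field $F_0$ of the matrix $H^0$ satisfies
\[
\Pbb\Big(\sup_{E\in I}F_0(E,y)\le-(x-\delta)\ell\Big)\ge\exp\Big(-\frac{x^2+o(1)}{2\cE(I)}\,\ell^2\Big).
\]
\end{lemma}

\begin{proof}
Form $K^y$ with the fourth cumulant of $H^0$. Let $\nu$ minimize its energy on $I$, and let $v$ be the minimum. The cumulant differs from the original one by $O(t)$, so $v\to\cE(I)$ by Lemma~\ref{l:energy}. Perturbing $\nu$ toward a point mass shows that
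\[
c(E):=v^{-1}\int K^y(E,E')\,\nu(dE')\ge1,\qquad E\in I .
\]
Set $X=\int F_0(E,y)\,d\nu$ and $R_E=F_0(E,y)-c(E)X$. Then $V(X)=v$ and $V(R_E,X)=0$, while $V(R_E)$ and $\|R_E\|$ are at most $C\eps\ell$.

Take a smooth $\chi:\R\to[0,1]$ that vanishes on $[-1/2,1/2]$ and equals $1$ outside $[-1,1]$. Let $W_r=\exp(-\ell^3\chi(X-r))$ and $p(r)=\E W_r$. Proposition~\ref{p:stein} gives $\E XW_r=-vp'(r)+O(p(r))$. For $|r|\le\ell^2$ we also have $|\E(X-r)W_r|\le p(r)+N^Ce^{-\ell^3}$. Thus
\[
(\log p)'(r)=-r/v+O(1)\qquad\text{as long as }p(r)\ge e^{-\ell^3/2}.
\]
By Lemma~\ref{l:tail}, $X$ is tight, so $p(r_0)$ is bounded below at some bounded point $r_0$. Integrating from $r_0$ to $r=-x\ell-1$, we find that the condition on $p$ never fails, and that $p(r)=\exp(-x^2\ell^2/(2v)+O(\ell))$.

Apply Lemma~\ref{l:tail} to $R_E$, with weight $W_r$ and $q=8/\delta$. For small $\eps$, it gives
\[
\E\big[W_r\mathbf 1_{|R_E|\ge\delta\ell/2}\big]\le N^{-2}p(r).
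\]
Hence, with probability at least $p(r)/2-e^{-\ell^3}$, we have $|X-r|\le1$ and $|R_E|\le\delta\ell/2$ for all $E\in I\cap N^{-1}\mathbb Z$. Since $c(E)\ge1$, it follows that $F_0(E,y)\le-(x-\delta/2)\ell$ at these points. We pass to all of $I$ by \eqref{e:Y}.
\end{proof}

\section{The Fine Field}

We return to the matrix $H$ of Assumption~\ref{a:H}, and write $Y_s,F_s$ for the fields of $H^s$. Along a \emph{characteristic} $z_s=z(E,y_s)$ with $\dot y_s=-1/2$, It\^o's formula and \eqref{e:CR} give
\begin{equation}\label{e:ito}
d\big[Y_s(z_s)\big]=N^{-1/2}\Tr(G\,dB_s)-\tfrac12\big(N\Delta^2+m_N'\big)\,ds .
\end{equation}
Here $G$, $\Delta$ and $m_N$ belong to $H^s$ and are evaluated at $z_s$. In Section~\ref{s:finelower} we use \eqref{e:ito} to bound the maximum from below, and in Section~\ref{s:fineupper} from above.

\subsection{Lower bounds on the maximum}\label{s:finelower}

\begin{lemma}\label{l:gaussian}
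Let $t/2\le t'\le t$ and $N^{-1+\eps}\le y\le t$. There is a centered Gaussian field $\Gamma$ on $J$, independent of $H^0$, such that w.v.h.p.
\[
\sup_{E\in J}\big|F_{t'}(E,y)-F_0(E,y+t'/2)-\Gamma(E)\big|\le1 .
\]
Uniformly in $E,E'\in J$, its covariance is
\begin{equation}\label{e:cov}
\E\,\Gamma(E)\Gamma(E')=\frac12\log\frac{(t'+2y)^2+(\alpha-\alpha')^2}{(2y)^2+(\alpha-\alpha')^2}+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Take $y_s=y+(t'-s)/2$, and choose orthonormal eigenvectors $\mathbf u_j(s)$ of $H^s$ measurably. By L\'evy's characterization, the processes $\beta_j=2^{-1/2}\int\mathbf u_j^\top dB\,\mathbf u_j$ are independent Brownian motions, independent of $H^0$. The martingale in \eqref{e:ito} is $\sqrt{2/N}\sum_j\int(\lambda_j(s)-z_s)^{-1}d\beta_j$. Define
\[
\Gamma(E)=\Re\Big[\omega\sqrt{2/N}\sum_j\int_0^{t'}\frac{d\beta_j(s)}{\gamma_j-z_s}\Big].
\]
At each fixed time, Theorem~\ref{t:EYY} and \eqref{e:Y} give
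\[
\frac1N\sum_j\Big|\frac1{\lambda_j(s)-z_s}-\frac1{\gamma_j-z_s}\Big|^2\prec\frac1{N^2y_s^3},\qquad
N|\Delta|^2+|m_N'-m'|\prec\frac1{Ny_s^2}.
\]
These bounds may be integrated in time. Indeed, by Fubini's theorem they fail w.v.h.p.\ on a set of times of measure at most $N^{-10}$, and the left sides are always $O(N^3)$. Thus, w.v.h.p., the drift in \eqref{e:ito} integrates to $o(1)$, and the difference of the two martingales has quadratic variation at most $N^{-\eps}$. The exponential martingale inequality bounds the total error at a fixed $E$ by $1/2$ w.v.h.p. All three fields are $N^C$-Lipschitz w.v.h.p., so a union bound over a fine grid gives the supremum.

In the covariance of $\Gamma$, replacing $N^{-1}\sum_j\delta_{\gamma_j}$ by $\rsc$ costs $O(1/(Ny))$. Let $w_s,w_s'$ be the values of $w$ on the two characteristics. By \eqref{e:ww}, what remains is
\[
\Re\int_0^{t'}\Big(\frac{w_s\overline{w_s'}}{1-w_s\overline{w_s'}}+\omega^2\frac{w_sw_s'}{1-w_sw_s'}\Big)ds
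=\log\Big|\frac{1-e^{-t'-2y+i(\alpha-\alpha')}}{1-e^{-2y+i(\alpha-\alpha')}}\Big|+O(t).
\]
This gives \eqref{e:cov}, since $\log|(1-e^{-\zeta})/\zeta|$ is Lipschitz for $|\zeta|\le4$.
\end{proof}

\begin{lemma}\label{l:gaussmax}
Fix $\delta>0$. Every interval $J'\subset J$ with $N^\eps y\le|J'|\le t$ contains a deterministic set $\Lambda$ of at most $N$ points such that $\E\max_\Lambda\Gamma\ge(\sqrt2-\delta)\log(|J'|/y)$.
\end{lemma}

\begin{proof}
By \eqref{e:cov}, we have $\E(\Gamma(E)-\Gamma(E'))^2\ge2\log(|E-E'|/(C_1y))$ on $J'$, for some constant $C_1$. Fix a large integer $p$, and let $n$ be maximal with $|J'|(2p)^{-n-1}\ge C_1y$. Let $\Lambda$ consist of the points
\[
\min J'+|J'|\sum_{k=1}^nd_k(2p)^{-k},\qquad d_k\in\{0,2,\dots,2p-2\}.
\]
Two points whose digits first differ in place $k$ are at least $|J'|(2p)^{-k}$ apart. The corresponding increment of $\Gamma$ has variance at least $2(n-k+1)\log(2p)$. This is the increment variance of a branching random walk on the $p$-ary tree of depth $n$, with Gaussian steps of variance $\log(2p)$.

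By the Sudakov--Fernique inequality \cite[Theorem 2.2.3]{AT07}, $\E\max_\Lambda\Gamma$ is at least the expected maximum of this walk. Following the largest step at each vertex bounds the latter below by $n\sqrt{\log(2p)}\,g_p$, where $g_p\sim\sqrt{2\log p}$ is the expected maximum of $p$ independent standard Gaussians. Since $n\log(2p)=\log(|J'|/y)+O(1)$, the claim follows for large $p$.
\end{proof}

We also use Gaussian concentration \cite[Theorem 5.8]{BLM13}. If $Z$ is a maximum of finitely many centered jointly Gaussian variables with variances at most $v$, then
\begin{equation}\label{e:conc}
\Pbb(Z\le\E Z-x)\le e^{-x^2/(2v)},\qquad x>0 .
\end{equation}

\begin{proposition}\label{p:average}
Fix $u\in\R$ and $\delta>0$. Let $\nu$ be a probability measure with a smooth density, compactly supported in the interior of $I$. If $\eps$ is small enough, then the event
\[
\Omega_N(u)\cap\Big\{\int F(E,t)\,\nu(dE)>(u-\sqrt2+\delta)\ell\Big\}
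\]
is negligible.
\end{proposition}

\begin{proof}
Take $t'=t$ and $y=N^{-1+\eps}$. Cover the support of $\nu$ by disjoint intervals $I_j$ of length $N^{-2\eps}$ that meet it. Let $\Lambda_j\subset I_j$ be given by Lemma~\ref{l:gaussmax} with $\delta/8$, and let $\Lambda=\bigcup_j\Lambda_j$. Put
\[
S=\max_{E\in\Lambda}F(E,y)-\int F(E,y)\,d\nu,\qquad
Z=\sum_j\nu(I_j)\max_{\Lambda_j}\Gamma-\int\Gamma\,d\nu .
\]
By \eqref{e:Y}, the function $F_0(\cdot,y+t/2)$ varies by $o(1)$ on each $I_j$ w.v.h.p. The maximum over $\Lambda$ is at least the $\nu$-weighted average of the maxima over the sets $\Lambda_j$. Lemma~\ref{l:gaussian} therefore gives $S(H^t)\ge Z-3$ w.v.h.p.

For small $\eps$, we have $\E Z\ge(\sqrt2-\delta/4)\ell$. The variable $Z$ is the maximum, over all choices $E_j\in\Lambda_j$, of the centered Gaussians $\sum_j\nu(I_j)\Gamma(E_j)-\int\Gamma\,d\nu$. Their variances are uniformly $o(1)$. Indeed, \eqref{e:cov} is always $O(\ell)$ and is $o(1)$ for $|E-E'|\ge\sqrt t$, while the measures involved give mass $O(\sqrt t)$ to every interval of length $\sqrt t$.

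By \eqref{e:conc} and Lemma~\ref{l:compare}, the event $S(H)\le(\sqrt2-\delta/2)\ell$ is negligible. On $\Omega_N(u)$, Lemma~\ref{l:axis}(b) gives $\max_\Lambda F(\cdot,y)\le u\ell+1$ outside a negligible event. Finally, \eqref{e:CR}, an integration by parts in $E$, and \eqref{e:Y} show that $\int(F(E,t)-F(E,y))\,d\nu\prec t$. These three facts prove the claim.
\end{proof}

\subsection{Upper bounds on the maximum}\label{s:fineupper}

Set $y_*=\ell^{3/4}/N$. At this height the error in Lemma~\ref{l:axis}(a) is $o(\ell)$, provided that $m_N$ is bounded. Theorem~\ref{t:EYY} does not reach this scale, so we control $m_N$ along the flow. The initial matrix in the next lemma is deterministic, which allows us to condition on rare events.

\begin{lemma}\label{l:fine}
Let $N^{-1+\eps}\le\tau\le t$. Start the flow from a deterministic symmetric matrix with $\sup|\fn|\le N^{\eps/8}$. For $E\in J$ and $x>0$, with probability at least $1-\exp(-x^2/(2\log(N\tau)))-\exp(-\ell^{6/5})$, we have at time $\tau$
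\[
F_\tau(E,y_*)\le F_0(E,y_*+\tau/2)+x+\ell^{3/4},\qquad|m_N(z(E,y_*))|\le2 .
\]
\end{lemma}

\begin{proof}
Let $y_s=y_*+(\tau-s)/2$ and $\Psi_s=\ell^{1/2}(Ny_s)^{-3/4}$. Then $\Psi_s$ is increasing, and $\Psi_s\le\ell^{-1/16}$. Differentiating the equation for $Y_s(z)$ in $z$, we find along the characteristic
\begin{align*}
d\Delta&=dM^{(1)}+\Big[\big(\tfrac12+m_N'\big)\Delta+\frac{m_N''}{2N}\Big]ds,\\
d\Delta'&=dM^{(2)}+\Big[(1+m'+m_N')\Delta'+m_N''\Delta+\frac{m_N'''}{2N}\Big]ds,
\end{align*}
where $dM^{(k)}=-k!\,N^{-3/2}\Tr(G^{k+1}dB_s)$. Let $A$ be a constant to be chosen. Let $T$ be the first time at which $|\Delta|\ge\Psi_s$ or $|\Delta'|\ge A\Psi_s/y_s$, with $T=\tau$ if there is none. The hypothesis on $\fn$ gives $|\Delta|+y_0|\Delta'|\le CN^{\eps/8}/(Ny_0)=o(\Psi_0)$ at time $0$.

Up to time $T$ we have $|m_N|\le2$, and hence $N^{-1}\Tr|G|^k\le Cy_s^{1-k}$ for $2\le k\le6$. The quadratic variation of $M^{(k)}$ at time $s\wedge T$ is therefore at most $CN^{-2}y_s^{-2k}$. Apply the exponential martingale inequality on each dyadic range of $y_s$. With probability at least $1-C\ell\exp(-c\ell^{5/4})$, we obtain
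\[
|M^{(k)}_s|\le\frac{\ell^{5/8}}{Ny_s^k}\le\ell^{-1/16}\Psi_s\,y_s^{1-k},\qquad s\le T,\quad k=1,2 .
\]
Furthermore,
\begin{equation}\label{e:mprime}
\int_0^T(1+|m'|+|m_N'|)\,ds\le C\tau+CA\Psi_\tau=o(1),
\end{equation}
and $|m_N''|\le Cy_s^{-2}$, $|m_N'''|\le Cy_s^{-3}$. Integrating the two equations gives, for $s\le T$,
\[
|\Delta|=o(\Psi_s),\qquad|\Delta'|\le(C_2+o(1))\Psi_s/y_s .
\]
Here $C_2$ comes from the term $m_N''\Delta$ and does not depend on $A$. With $A=2C_2$, neither threshold is reached, and $T=\tau$ on this event.

Up to time $T$, the drift in \eqref{e:ito} integrates to at most $\int_0^\tau N\Psi_s^2\,ds+o(1)\le C\ell^{5/8}$ in absolute value. The martingale part of $F_s(z_s)$ has quadratic variation
\[
\int_0^T\Big(\frac{\Im m_N}{\Im z_s}+\omega^2\Re m_N'\Big)ds\le\int_0^\tau\frac{ds}{e^{2y_s}-1}+o(1)\le\log(N\tau).
\]
Here we used $\Im m/\Im z=1/(e^{2y}-1)$, the bound $|\Delta|\le\Psi_s$, and \eqref{e:mprime}. One more application of the exponential martingale inequality completes the proof.
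\end{proof}

\begin{proposition}\label{p:descent}
Let $N^{-1+\eps}\le\tau\le t$. Let $I_1,\dots,I_n\subset I$ be deterministic intervals, with $n\le N$ and $1\le N|I_i|\le M$ for some $M\le4N$. Suppose that $x=x_N>0$ satisfies $M\exp(-x^2/(2\log(N\tau)))\to0$. Then, uniformly in $r\in\R$,
\[
\Pbb\Big(\min_i\sup_{I_i}F\le r+x+C\ell^{3/4}\Big)\ge(1-o(1))\,\Pbb\Big(\min_i\sup_{E\in I_i}F_{t-\tau}(E,y_*+\tau/2)\le r\Big)-3e^{-\ell^3}.
\]
\end{proposition}

\begin{proof}
Let $S$ be the minimum over $i$ of the maximum of the quantities
\[
F(E,y_*)-r-x-\ell^{3/4},\qquad\Re\big[\omega'm_N(z(E,y_*))\big]-2,
\]
where $E\in I_i\cap N^{-1}\mathbb Z$ and $\omega'$ runs over the fourth roots of unity. Lemma~\ref{l:compare} applies to $S$, because $m_N=m-Y'/N$ and Cauchy's formula expresses $Y'(z)$ through $Y$ on the circle of radius $\eta/2$ about $z$.

The matrix $H^{t-\tau}$ satisfies the hypothesis of Lemma~\ref{l:fine} w.v.h.p. Condition on it, and suppose that this hypothesis and the event on the right side hold. Choose an index $i$ that realizes the event. By the Markov property, Lemma~\ref{l:fine}, and a union bound over the grid in $I_i$, we have $S(H^t)\le0$ with conditional probability $1-o(1)$. Now apply Lemma~\ref{l:compare}. By Lemma~\ref{l:axis}(a), the event $S(H)\le1$ implies the event on the left side.
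\end{proof}

\section{Proofs of the Main Results}

In Sections~\ref{s:wall} and~\ref{s:repulsion} we write $h=\sqrt2-u>0$. In every argument we first fix a small $\delta>0$, then take $\eps$ small in terms of $\delta$, and then let $N\to\infty$.

\subsection{Proof of Theorem~\ref{t:wall}}\label{s:wall}

Let $\nu$ be as in Proposition~\ref{p:average}. The variable $X=\int F(E,t)\,d\nu$ is coarse, and $V(X)\le\cE(\nu)$. That proposition and \eqref{e:gauss} give
\[
\limsup_{N\to\infty}\ell^{-2}\log\Pbb(\Omega_N(u))\le-\frac{(h-\delta)^2}{2\cE(\nu)} .
\]
Let $\delta\to0$ and $\cE(\nu)\to\cE(I)$, as Lemma~\ref{l:energy} permits.

For the lower bound, apply Proposition~\ref{p:descent} with $\tau=t$, the single interval $I$, $M=4N$, $x=\sqrt2\,\ell$, and $r=-(h+\delta)\ell$. Its hypothesis holds because $\log(Nt)=(1-\eps)\ell$. The event on its left side is contained in $\Omega_N(u)$. By Lemma~\ref{l:coarsewall}, the probability on its right side is at least
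\[
\exp\Big(-\frac{(h+2\delta)^2+o(1)}{2\cE(I)}\,\ell^2\Big).
\]
Let $\delta\to0$. \qed

\subsection{Proof of Theorem~\ref{t:repulsion}}\label{s:repulsion}

We first prove convergence at a fixed point $z$ with $\Im z>0$. Let $\omega'\in\{\pm1,\pm i\}$, $X'=\Re(\omega'Y(z))$ and $c=\Re(\omega'U(z))$. The variable $X'$ is coarse, for a large enough reference interval. Take $X$ and $\nu$ as above. By \eqref{e:U}, when first $N\to\infty$ and then $\nu$ tends to $\nu_I$ as in Lemma~\ref{l:energy}, we have $V(X)\to\cE(I)$ and $V(X,X')\to c\,\cE(I)$. For small $q>0$, the variable $X_q=(1-qc)X+qX'$ therefore satisfies
\[
V(X_q)\to\cE(I)+q^2\big(V(X')-c^2\cE(I)\big).
\]
Fix $\kappa>0$ and let $\mathcal A=\Omega_N(u)\cap\{X'\le-(hc+\kappa)\ell\}$. By Proposition~\ref{p:average}, outside a negligible event, $\mathcal A$ implies $X_q\le-(h+q\kappa-2\delta)\ell$. Apply \eqref{e:gauss}, and let $\delta\to0$ and $\nu\to\nu_I$. We get
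\[
\limsup_{N\to\infty}\ell^{-2}\log\Pbb(\mathcal A)\le-\frac{(h+q\kappa)^2}{2(\cE(I)+q^2V(X'))}.
\]
For small $q$ this is strictly less than $-h^2/(2\cE(I))$. Theorem~\ref{t:wall} and the four choices of $\omega'$ show that $f=Y/\ell+hU$ tends to $0$ at $z$ in conditional probability.

It remains to reach the real line, and we may assume $s\le1$. Let $J^+\Subset(-2,2)$ contain $J$ in its interior. For $E\in J^+$ and $N^{-1/100}\le y\le1$, the real and imaginary parts of $Y(E,y)$ have $V\le C\log(2/y)$. Apply Lemma~\ref{l:tail} with $W=1$, $q=\ell$ and $x=A\ell\log(2/y)$ on a grid of mesh $N^{-3}$. For $y<N^{-1/100}$, use \eqref{e:Y} instead. If $A$ is a large constant, the exceptional probability is $o(\Pbb(\Omega_N(u)))$. Also $|U|\le C\log(2/y)$. Hence, with conditional probability tending to one,
\[
|f(E,y)|\le Cy^{-s/2},\qquad E\in J^+,\quad0<y\le1 .
\]

On this event, Cauchy's estimate gives $|\partial_yf|+|\partial_Ef|\le Cy^{-1-s/2}$ on $J$ for small $y$. By \eqref{e:CR} and the inequality $\|g'\|_{H^{-1}(J)}\le\|g\|_{L^2(J)}$, we also have $\|\partial_yf\|_{H^{-1}(J)}\le Cy^{-s/2}$. Interpolation yields $\|\partial_yf\|_{H^{-s}(J)}\le Cy^{s/2-1}$. Since the boundary values are attained in $L^2(J)$,
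\[
\|f(\cdot,0)-f(\cdot,y)\|_{H^{-s}(J)}\le Cy^{s/2}.
\]
For fixed $y$, the functions $f(\cdot,y)$ are uniformly Lipschitz on this event. They therefore tend to $0$ uniformly on $J$ in conditional probability. Let $y\to0$. \qed

\subsection{Proofs of Theorem~\ref{t:short} and Corollary~\ref{c:runs}}\label{s:short}

\begin{proof}[Proof of Theorem~\ref{t:short}(a)]
For the upper bound, take $t'=t$ and $y=N^{-1+\eps}$ in Lemma~\ref{l:gaussian}. Divide the middle half $I'$ of $I_N$ into $n=\lceil\ell\rceil$ equal intervals, and choose sets $\Lambda_j$ in them by Lemma~\ref{l:gaussmax}. Let $\Lambda=\bigcup_j\Lambda_j$, and fix a large $D$ before choosing $\eps$. Lemmas~\ref{l:axis}(b), \ref{l:compare} and \ref{l:gaussian}, with \eqref{e:supcoarse} for $H^0$, give
\[
\Pbb\Big(\sup_{I_N}F\le u\ell\Big)\le2\,\Pbb\Big(\max_\Lambda\Gamma\le(u+2\delta)\ell\Big)+3N^{-D}.
\]
Let $\overline\Gamma$ be the average of $\Gamma$ over $I'$, and let $Z=n^{-1}\sum_j\max_{\Lambda_j}\Gamma-\overline\Gamma$. On $I'\times I'$, the covariance \eqref{e:cov} equals
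\[
\log\frac t{|I'|}+\log\frac{|I'|}{y+|E-E'|}+O(1).
\]
The absolute value of the second term has bounded average in $E'$, both over $I'$ and over any choice of points $E_j\in\Lambda_j$. Hence $\overline\Gamma$ has variance at most $(1-\theta)\ell$. The variables $n^{-1}\sum_j\Gamma(E_j)-\overline\Gamma$ have bounded variance, because the first term cancels.

By \eqref{e:conc}, we have $Z\ge(\sqrt2\theta-3\delta)\ell$ outside an event of probability $e^{-c\ell^2}$. Since $\max_\Lambda\Gamma\ge Z+\overline\Gamma$, it remains to bound $\Pbb(\overline\Gamma\le-(\sqrt2\theta-u-5\delta)\ell)$. The Gaussian tail gives the stated exponent as $\delta\to0$.

For the lower bound, take
\begin{equation}\label{e:params}
\tau=N^{\theta-1+\eps},\quad t'=t-\tau,\quad y=y_*+\tau/2,\quad M=N^\theta,\quad x=\sqrt2(\theta+\eps)\ell .
\end{equation}
These satisfy the hypotheses of Lemma~\ref{l:gaussian} and Proposition~\ref{p:descent}. Now $\Gamma$ has variance $(1-\theta-2\eps)\ell+O(1)$. By \eqref{e:Y}, the function $F_{t'}(\cdot,y)$ varies by $o(1)$ on all subintervals of $I$ of length $N^{\theta-1}$ w.v.h.p.

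Fix $E_0\in I_N$ and let $a=\sqrt2\theta-u+4\delta$. By independence and \eqref{e:supcoarse}, the events $\Gamma(E_0)\le-a\ell$ and $F_0(E_0,y+t'/2)\le\delta\ell$ occur together with probability $N^{-a^2/(2(1-\theta-2\eps))+o(1)}$. Outside a negligible event, they imply $\sup_{I_N}F_{t'}(\cdot,y)\le-(a-2\delta)\ell$. Proposition~\ref{p:descent} then gives the same lower bound for $\Pbb(\sup_{I_N}F\le u\ell)$. Let $\delta\to0$. All estimates are uniform in $I_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:short}(b)]
Let $\theta_*=\frac12+\frac u{2\sqrt2}$. If $\theta_*<\theta<1$, then $\sqrt2\theta-u>\sqrt2(1-\theta)$, so the exponent in (a) exceeds $1-\theta$. There is a family of $O(N^{1-\theta})$ intervals of length $N^{\theta-1}$ such that every subinterval of $I$ longer than $2N^{\theta-1}$ contains one of them. A union bound gives $\Pbb(D_N>2N^{\theta-1})\to0$.

If $0<\theta<\theta_*$, use the parameters \eqref{e:params}. Apply Lemma~\ref{l:gaussmax} and \eqref{e:conc} to $-\Gamma$ on an interval $J'$ of length $t$ in the middle of $I$. With probability $1-o(1)$, some $E_0\in J'$ has $\Gamma(E_0)\le-(\sqrt2(1-\theta)-3\delta)\ell$. Cover $J'$ by at most $N$ intervals $I_i\subset I$ of length $N^{\theta-1}$. By Lemma~\ref{l:gaussian}, \eqref{e:supcoarse} and \eqref{e:Y}, with probability $1-o(1)$,
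\[
\min_i\sup_{I_i}F_{t'}(\cdot,y)\le-(\sqrt2(1-\theta)-5\delta)\ell .
\]
Proposition~\ref{p:descent} shows that, with probability $1-o(1)$, we have $F\le(\sqrt2(2\theta-1)+6\delta)\ell$ on some $I_i$. For small $\delta$ this level is below $u\ell$, and so $D_N\ge N^{\theta-1}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:runs}]
We have $\lambda_j>\gamma_j$ if and only if $\fn(\gamma_j)<0$. In that case $\fn(\gamma_j)\le-1$, and hence $\fn\le0$ on $[\gamma_{j-1},\gamma_j]$. The event in the corollary therefore contains $\Omega_N(u)$ for every $u<0$. For large $N$, it is contained in the event $\Omega_N(0)$ of any fixed compact interval in the interior of $I$. The first claim follows from Theorem~\ref{t:wall} and the continuity in Lemma~\ref{l:energy}. Since $\gamma_j-\gamma_{j-1}\asymp N^{-1}$ in $I$, the second claim follows in the same way from Theorem~\ref{t:short}(b), applied with $u=0$ and with $u\uparrow0$.
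\end{proof}

\end{document}
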